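\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\joint}{\textsc{Joint}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\Sample}{\textsc{Sample}}
\newcommand{\IntSet}[2]{[#1\,.\,.\,#2]}

\title{The Exponential Mechanism up to a Factor $1-\gamma$:\\
Exponentially Fewer Counting Queries, and\\
Top-$k$ Selection in Linear Expected Time after Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of the exponential mechanism on a very large output space $\cY$, given oracles that count and uniformly sample the outputs whose loss is below a threshold. When the best loss is zero, the standard method counts at order $\ln|\cY|$ thresholds. This is the origin of the $k^2$ term in the $\tilde O(d+k^2/\eps)$ top-$k$ algorithm of Wu and Zhang (NeurIPS '24).

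We keep pure $\eps$-differential privacy, and allow the log-odds between any two outputs to shrink by a factor in $[1-\gamma,1]$. Then $O(\gamma^{-1}(\ln\ln|\cY|)^2)$ expected queries suffice for \emph{every} loss function with minimum zero. In the same oracle model, $\Omega(\ln\ln|\cY|)$ queries are necessary for small constant $\gamma$, and $\Omega(\ln|\cY|/\ln\ln|\cY|)$ for $\gamma=0$. For top-$k$ selection from $d$ items, we match the joint exponential mechanism in this sense in $O(d)$ expected time and space, for all $k$ and $\eps$ and any fixed $\gamma>0$, provided the scores are sorted or polynomially bounded in $d$.
\end{abstract}

\section{Introduction}

The exponential mechanism \citep{MT07} is a basic tool of differential privacy \citep{DMNS06}. It returns an output with probability decaying exponentially in its loss. It can be especially accurate when it selects a whole structured object at once, but the output space $\cY$ is then too large to enumerate.

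A common remedy is to group the outputs by loss: compute the size of each group, draw a group, and draw a uniform member of it. \citet{KSS20} implement the Tukey depth mechanism in this way, with one volume computation per depth. \citet{GJMR22} use the idea in their \joint{} mechanism, which selects a sequence of $k$ high-scoring items out of $d$ in $\tilde O(dk)$ time.

\citet{WZ24} made this ``group by'' framework explicit and added pruning. Losses above $O(\eps^{-1}\ln|\cY|)$ are unlikely, so their groups can be merged. For top-$k$ selection this leaves $O(\eps^{-1}k\ln d)$ loss values, at a cost of $O(k)$ each. They asked for a mechanism equivalent to \joint{} with time and space linear in $d$, and their bound achieves this for $k$ up to about $\sqrt d$. What stops it there is not specific to top-$k$: every loss value that survives pruning is still counted.

\begin{quote}\it
Research Question: How many group sizes does one need in order to match the privacy and accuracy of an exponential mechanism? For top-$k$ selection, is linear time enough for every $k$?
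\end{quote}

\paragraph{Our Contributions.}
Call a mechanism \emph{$\gamma$-faithful} if the log-odds between any two outputs are between $1-\gamma$ and $1$ times their value under the exponential mechanism. On every input, its loss then lies stochastically between the losses of the exponential mechanisms with parameters $\eps$ and $(1-\gamma)\eps$. Our mechanisms are $\gamma$-faithful and purely $\eps$-differentially private.

\begin{itemize}
\item \emph{Any exponential mechanism} (Theorem~\ref{thm:general}). If the minimum loss is zero, then $O(\gamma^{-1}(\ln\ln|\cY|)^2)$ counting queries and $O(1)$ sampling queries suffice in expectation. Only $O(1)$ of the counts have to be exact. The loss needs no convexity or other structure.
\item \emph{Oracle lower bounds} (Theorem~\ref{thm:lower}). For small constant $\gamma$, $\Omega(\ln\ln|\cY|)$ queries are necessary. Sampling the exponential mechanism itself, even within total variation distance $1/10$, needs $\Omega(\ln|\cY|/\ln\ln|\cY|)$. An arbitrarily small constant $\gamma$ thus gives an exponential saving.
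\item \emph{Top-$k$ selection} (Theorem~\ref{thm:topk}). For fixed $\gamma>0$, a mechanism $\gamma$-faithful to \joint{} runs in $O(d)$ expected time and space for all $k\le d$ and $\eps>0$, if the scores are sorted or at most $d^{O(1)}$. Moreover, for large even $k=d$ and $\eps\le1$, no mechanism matches \joint{} on all inputs with a privacy budget smaller by a constant factor (Theorem~\ref{thm:pareto}).
\end{itemize}

The third result answers the question of Wu and Zhang for all $k$, with ``equivalent'' read as $\gamma$-faithful. We do not obtain linear time for $\gamma=0$. The results are asymptotic: constants are not optimized, and we report no experiments.

Both algorithms pass the loss through a random increasing function with slopes in $[1-\gamma,1]$, which we call a \emph{warp}. The warp leaves only a few loss values competing for most of the probability, and these can be found quickly.

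\paragraph{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:prelim} give the model and background. Section~\ref{sec:algorithm} contains the general algorithm, Section~\ref{sec:topk} the top-$k$ algorithm, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:related} discusses earlier work.

\section{Problem Description}\label{sec:problem}

Let $\cY$ be an output space with a finite, nonzero base measure $\mu$, which is the counting measure when $\cY$ is finite. Each input $h$ assigns a loss $\mathcal E(h,y)\ge0$ to each $y\in\cY$. The loss changes by at most $1$ between neighboring inputs. A mechanism $\mathcal M$ is \emph{$\eps$-DP} if $\Pr[\mathcal M(h)\in Z]\le e^{\eps}\Pr[\mathcal M(h')\in Z]$ for all neighbors $h,h'$ and all events $Z$. We suppress $h$ and write
\[
L(y)\doteq\tfrac{\eps}{2}\,\mathcal E(h,y),\qquad
N(r)\doteq\mu\{y:L(y)\le r\},\qquad F(r)\doteq\ln N(r).
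\]
The exponential mechanism with parameter $\lambda\eps$, denoted $\mathcal M_\lambda$, has density proportional to $e^{-\lambda L(y)}$.

\begin{definition}[Faithfulness]
Let $\gamma\in[0,1/2]$. A mechanism is $\gamma$-faithful if, on every input, its output density $p$ satisfies
\begin{equation}\label{eq:faithful}
e^{-(L(y')-L(y))}\,p(y)\ \le\ p(y')\ \le\ e^{-(1-\gamma)(L(y')-L(y))}\,p(y)
\qquad\text{whenever }L(y)\le L(y').
\end{equation}
\end{definition}

Only $\mathcal M_1$ is $0$-faithful. In general, \eqref{eq:faithful} says that $p$ is a function of $L$, that $pe^{L}$ is nondecreasing in $L$, and that $pe^{(1-\gamma)L}$ is nonincreasing. A monotone likelihood ratio implies stochastic order. Hence every $\gamma$-faithful $\mathcal A$ satisfies, for all $h$ and $r$,
\begin{equation}\label{eq:sandwich}
\Pr[L(\mathcal M_1(h))\ge r]\ \le\ \Pr[L(\mathcal A(h))\ge r]\ \le\ \Pr[L(\mathcal M_{1-\gamma}(h))\ge r].
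\end{equation}

\emph{Oracles.} $\Count(r)$ returns $F(r)$. A \emph{crude} count returns it with additive error at most $1$, that is, it gives $N(r)$ within a factor $e$. $\Sample(r)$ returns a $\mu$-uniform element of $\{y:L(y)\le r\}$ together with its loss.

\emph{Top-$k$ selection.} Each of $n$ people votes for a subset of $d$ items, giving a histogram $h\in\IntSet0n^d$. Neighbors differ by adding or removing one person. The outputs are the sequences $s$ of $k$ distinct items, and
\[
\mathcal E(h,s)\doteq\max_{j\in[k]}\big(h_{(j)}-h[s_j]\big),
\]
where $h_{(j)}$ is the $j$-th largest score. \joint{} is the mechanism $\mathcal M_1$ for this loss.

\emph{Computation.} We charge unit time for real arithmetic, rounding, $\exp$, $\ln$, and drawing a uniform real. Privacy refers to the output, and not to the running time or the queries.

\section{Preliminaries}\label{sec:prelim}

We use the Laplace mechanism, basic composition and group privacy in their standard forms \citep{DR14}.

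\begin{fact}[\citealp{MT07}]\label{fact:em}
If $u(h,y)$ changes by at most $\eps'/2$ between neighbors, then sampling $y$ with density proportional to $e^{u(h,y)}$ is $\eps'$-DP.
\end{fact}

For top-$k$ selection, put $x_i\doteq\eps h_{(i)}/2$ and $c_j(r)\doteq\max\{i:x_i\ge x_j-r\}$.

\begin{fact}[\citealp{GJMR22,WZ24}]\label{fact:product}
For $r\ge0$ we have $N(r)=\prod_{j=1}^k(c_j(r)-j+1)$. Given the sorted scores, \Count{} and \Sample{} take $O(d)$ time.
\end{fact}

Indeed, position $j$ may hold any of the best $c_j(r)$ items, and the earlier positions use exactly $j-1$ of them. One scan computes all the $c_j(r)$ and maintains the pool of available items.

\begin{fact}[Linear Bernoulli factory; \citealp{Huber16}, Theorem 1]\label{fact:factory}
Let $C>1$ be known. Given a coin with unknown bias $p\le1/(2C)$, one can produce a flip with bias exactly $Cp$, using at most $19C$ flips and $O(C)$ time in expectation.
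\end{fact}

\begin{fact}\label{fact:poisson}
If $P$ is Poisson with mean $RX$, and $a\in(0,1]$, $\Lambda>0$, then
\[
\Pr\big[\,|P/R-X|>aX+\Lambda/(aR)\,\big]\le2e^{-\Lambda}.
\]
\end{fact}

This follows from Markov's inequality, because $\E\, e^{\pm a(P-RX)}=e^{RX(e^{\pm a}-1\mp a)}\le e^{a^2RX}$.

\section{Algorithm}\label{sec:algorithm}

Our main result applies to an arbitrary loss function.

\begin{theorem}\label{thm:general}
Let $\gamma\in(0,1/2]$. Let $T\ge2$ be a known integer such that $N(T)\ge e^{-T}\mu(\cY)$ on every input. There is an $\eps$-DP, $\gamma$-faithful mechanism that uses, in expectation on every input,
\[
O(\gamma^{-1}\ln^2T)\text{ crude counts},\qquad O(1)\text{ exact calls to \Count{} and \Sample},
\]
and $O(\gamma^{-1}\ln^3T)$ further time. If $\cY$ is finite and the minimum loss is always $0$, one may take $T=\max\{2,\lceil\ln|\cY|\rceil\}$.
\end{theorem}

\emph{Examples.} Consider Tukey depth in the unit cube, for $n$ data points, where neighbors replace one point. The loss is $n$ minus the depth, so $T=\lceil\eps n/2\rceil+1$ works. Then $O(\gamma^{-1}\ln^2(2+\eps n))$ constant-factor volume estimates and $O(1)$ exact volumes replace one volume per depth. For top-$k$ selection with sorted scores, $T=O(k\ln d)$, and binary search gives a count in $O(k\ln d)$ time. The expected time is therefore $O(d+\gamma^{-1}k\ln^3d)$.

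\emph{Road map.} Section~\ref{sec:framework} reduces the task to sampling one integer. Section~\ref{sec:warp} builds a warp under which few integers have nearly maximal weight. Section~\ref{sec:prune} finds them.

\subsection{Sampling Framework}\label{sec:framework}

A \emph{warp} is a function $\varphi:[0,\infty)\to\mathbb R$ such that
\[
(1-\gamma)(r'-r)\le\varphi(r')-\varphi(r)\le r'-r\qquad\text{for all }r\le r'.
\]
The \emph{warped mechanism} has density proportional to $e^{-\varphi(L(y))}$. It satisfies \eqref{eq:faithful}. So does any mixture of warped mechanisms, since \eqref{eq:faithful} is linear in $p$. For a fixed warp it is $\eps$-DP by Fact~\ref{fact:em}.

Give each integer \emph{radius} $r\ge0$ the weight $w(r)\doteq e^{F(r)-\varphi(r)}$. For an integer $\tau$, let $\pi$ be the distribution on $\IntSet0\tau$ proportional to $w$.

\begin{lemma}\label{lem:reduce}
Suppose a known $r_0\in\IntSet0\tau$ has $w(r_0)>0$ and
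\begin{equation}\label{eq:tail}
w(r)\le w(r_0)\,e^{-(r-\tau)/4}\qquad\text{for all integers }r>\tau.
\end{equation}
Then the warped mechanism can be sampled exactly by independent trials, each succeeding with probability at least $1/35$. A trial uses one draw from $\pi$, and $O(1)$ oracle calls and evaluations of $\varphi$.
\end{lemma}

\begin{proof}
Let $Z=\sum_{r\le\tau}w(r)$. Draw $r\sim\pi$ and keep it with probability $1/5$. If it is not kept and $r\ne r_0$, abort. If it is not kept and $r=r_0$, choose an integer $g\ge1$ with probability $e^{-g/4}/4$, aborting with the leftover probability. Then keep the radius $\tau+g$ with probability $e^{g/4}w(\tau+g)/w(r_0)\le1$, and otherwise abort. Altogether, each integer $r\ge0$ is kept with probability $w(r)/(5Z)$.

Given a kept radius $r$, let $y=\Sample(r)$ and $\ell=L(y)$. Accept $y$ with probability
\[
\big(1-e^{\varphi(r)-\varphi(r+1)}\big)\,e^{\varphi(\lceil\ell\rceil)-\varphi(\ell)-1}.
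\]
This is at most $1$ and at least $(1-e^{-1/2})/e>1/7$. By telescoping, the density of returning $y$ is
\[
\frac{e^{\varphi(\lceil\ell\rceil)-\varphi(\ell)-1}}{5Z}\sum_{r\ge\lceil\ell\rceil}\big(e^{-\varphi(r)}-e^{-\varphi(r+1)}\big)=\frac{e^{-\varphi(\ell)}}{5eZ}.\qedhere
\]
\end{proof}

For Theorem~\ref{thm:general}, take $r_0=T$ and $\tau=3T$. Then \eqref{eq:tail} holds, since for $r>\tau$,
\[
w(r)\le w(T)\,e^{T-(r-T)/2}=w(T)\,e^{-(r-\tau)/2}.
\]
With $\varphi(r)=r$, tabulating $w$ gives the standard method, which uses $O(T)$ counts.

\subsection{Warping}\label{sec:warp}

The difficult inputs are those for which $\ln w$ is almost constant over a long range, because a narrow peak could hide anywhere in that range. We break up such plateaus by adding sparse random bumps at every scale.

Let $m=\lceil\log_{16}(\tau+1)\rceil$, $Q=\lceil2m/\gamma\rceil$ and $a_t=16^t$. For $t\in\IntSet0m$, the level-$t$ \emph{nodes} are the multiples of $Qa_t$. The level-$t$ \emph{cells} are the intervals between consecutive nodes, closed on the left. For $t\ge1$, \emph{raise} each level-$t$ node independently with probability $1/64$. Let $\psi_t$ equal $a_t$ at raised nodes and $0$ at the other nodes, and let it be linear on each cell. Define
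\begin{equation}\label{eq:warp}
\varphi(r)\doteq(1-\gamma/2)\,r-\sum_{t=1}^m\psi_t(r).
\end{equation}
Each $\psi_t$ is $1/Q$-Lipschitz and $m/Q\le\gamma/2$, so $\varphi$ is always a warp. It does not depend on the data. Nodes are generated when first needed and stored in a hash table, so an evaluation takes $O(m)$ expected time.

Write $H=\ln w$ and $H^*=\max H$. Here and below, maxima are over $\IntSet0\tau$. Let
\[
D(\Delta)\doteq\{r\in\IntSet0\tau:H(r)\ge H^*-\Delta\}.
\]

\begin{lemma}[Isolation]\label{lem:isolate}
For every input and every $\Delta\ge1$, we have $\E\,|D(\Delta)|=O(Q\Delta)$.
\end{lemma}

\begin{proof}
We reveal the levels from coarse to fine. Put
\[
H_t(r)=F(r)-(1-\gamma/2)r+\sum_{u>t}\psi_u(r),\qquad
S_t=\{r\in\IntSet0\tau:H_t(r)\ge\max H_t-2a_t\}.
\]
Thus $H_0=H$. Let $n_t$ be the number of level-$t$ cells meeting $S_t$, so that $n_m=1$.

Fix $t\ge1$ and condition on all $\psi_u$ with $u>t$. This fixes $H_t$ and $S_t$. We have $H_{t-1}=H_t+\psi_t$ with $0\le\psi_t\le a_t$, and $2a_{t-1}=a_t/8$. Hence $S_{t-1}\subseteq S_t$. The level-$t$ cells meeting $S_{t-1}$ are of two kinds.

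\emph{Cells with a raised endpoint.} These also meet $S_t$, so their expected number is at most $n_t/32$.

\emph{Cells with no raised endpoint.} Here $\psi_t=0$, so such a cell contains a radius $r$ with
\begin{equation}\label{eq:unraised}
H_t(r)\ge\max H_{t-1}-a_t/8 .
\end{equation}
In particular $r$ is \emph{shallow}, by which we mean $H_t(r)\ge\max H_t-a_t/8$. Suppose $s$ cells contain a shallow radius. Before revealing $\psi_t$, choose one shallow radius in each and mark a node nearest to it. At least $s/2$ distinct nodes are marked. If one of them is raised, then $\psi_t\ge a_t/2$ at some shallow radius. In that case $\max H_{t-1}\ge\max H_t+3a_t/8$, and no radius satisfies \eqref{eq:unraised}. So the expected number of cells of this kind is at most $se^{-s/128}\le48$.

Each level-$t$ cell consists of $16$ cells of level $t-1$. Therefore $\E\, n_{t-1}\le\frac12\E\, n_t+768$, and $\E\, n_t\le1536$ for all $t$.

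Now let $t$ be the smallest integer with $16^t\ge2\Delta$, so that $16^t\le32\Delta$. If $t>m$, then $|D(\Delta)|\le\tau+1\le2\Delta$. Otherwise $0\le H-H_t\le\frac{16}{15}a_t$ and $\frac12+\frac{16}{15}<2$ give $D(\Delta)\subseteq S_t$. Hence $\E\,|D(\Delta)|\le1536\,Qa_t=O(Q\Delta)$.
\end{proof}

\subsection{Pruning}\label{sec:prune}

Since $F$ is nondecreasing and $\varphi$ is $1$-Lipschitz,
\begin{equation}\label{eq:onesided}
H(r)\le H(r')+(r'-r)\qquad\text{for }r\le r'.
\end{equation}
So a single count bounds $w$ on a whole block of radii. We use this to build an envelope $\hat w\ge w$.

A \emph{block of width $\delta$} is a nonempty set $\IntSet{i\delta}{(i+1)\delta-1}\cap\IntSet0\tau$. Start with the least power of two $\delta>\tau$, and make its single block active. While $\delta\ge2$, do the following.
\begin{enumerate}
\item At the right endpoint $b$ of each active block, use a crude count to get $\tilde H(b)\in[H(b)-1,H(b)+1]$. Let $V$ be the largest of these values.
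\item Prune each active block with $\tilde H(b)<V-2\delta-\ln(\tau+1)$, and set $\hat w=e^{\tilde H(b)+1+\delta}$ on it.
\item Split the remaining active blocks into blocks of width $\delta/2$, and halve $\delta$.
\end{enumerate}
Finally, take a crude count at each radius $r$ that is still active, and set $\hat w(r)=e^{\tilde H(r)+1}$.

\begin{lemma}\label{lem:prune}
Always $\hat w\ge w$ and $\sum\hat w\le(1+e^2)\sum w$, with sums over $\IntSet0\tau$. The expected number of crude counts is $O(Q\ln\tau)$.
\end{lemma}

\begin{proof}
The bound $\hat w\ge w$ follows from \eqref{eq:onesided}. As $V\le H^*+1$ and $\delta\ge2$, a pruned radius has $\hat w\le e^{H^*}/(\tau+1)$. Every other radius has $\hat w\le e^2w$. This bounds $\sum\hat w$.

An active block containing a maximizer of $H$ has $\tilde H(b)\ge H^*-\delta-1\ge V-2\delta$, so it is not pruned. Hence $V\ge H^*-\delta-1$ in every round, and every block that is split has $H(b)\ge H^*-4\delta-\ln(\tau+1)$. By \eqref{eq:onesided}, the $\delta$ integers following $b$ lie in $D(5\delta+\ln(\tau+1))$, except for at most two blocks where they run past $\tau$. These runs are disjoint. By Lemma~\ref{lem:isolate}, the expected number of blocks split at width $\delta$ is at most
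\[
2+\E\,|D(5\delta+\ln(\tau+1))|/\delta=O\big(Q+Q\ln(\tau)/\delta\big).
\]
Each split causes at most two counts. Summing over the powers of two completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Draw the warp \eqref{eq:warp} and build $\hat w$. To draw from $\pi$, propose $r$ with probability proportional to $\hat w(r)$, and accept it with probability $w(r)/\hat w(r)$, using one exact count. This takes at most $1+e^2$ proposals in expectation. Lemma~\ref{lem:reduce} then samples the warped mechanism exactly. The result is a data-independent mixture of warped mechanisms, so it is $\eps$-DP and $\gamma$-faithful. The costs follow from Lemma~\ref{lem:prune}, since $Q=O(\gamma^{-1}\ln T)$.
\end{proof}

\section{Top-$k$ Selection in Linear Time}\label{sec:topk}

When $k=\Theta(d)$, linear time pays for only $O(1)$ counts. Theorem~\ref{thm:lower} shows that no general oracle algorithm manages with so few, so we use the product in Fact~\ref{fact:product}.

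\begin{theorem}\label{thm:topk}
For all $k\le d$, $\eps>0$ and $\gamma\in(0,1/2]$, there is an $\eps$-DP top-$k$ mechanism that is $\gamma$-faithful to \joint. Given the sorted scores, its expected time and space on every input are
\[
O\big(d/\gamma+\gamma^{-4}\ln^7(d/\gamma)\big),
\]
which is $O(d)$ for fixed $\gamma$. If $n\le d^{O(1)}$, radix sort gives the same bound for unsorted scores.
\end{theorem}

Some provision for sorting is needed, since for $k=d$ and widely spaced scores the mechanism sorts its input with high probability.

\emph{Road map.} Section~\ref{sec:pairs} writes $F$ as a sum that can be subsampled. Section~\ref{sec:kink} privately locates a good radius from a small subsample, and bends the warp there. Section~\ref{sec:audit} shows how to sample exactly from an envelope that might be wrong, and Section~\ref{sec:envelope} builds the envelope.

Let $C$ be a sufficiently large absolute constant. In this section we use
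\[
\kappa=\frac\gamma4,\quad\lambda=1-3\kappa,\quad\alpha=\frac\kappa{100},\quad
\Lambda=C\ln\frac d\gamma,\quad A=\frac{\Lambda^3}\alpha,\quad B=\frac A\alpha,\quad\tau=17d+\lceil B\rceil.
\]

\subsection{Counting by Pairs}\label{sec:pairs}

We first show that $O(d)$ radii are enough.

\begin{lemma}\label{lem:growth}
For all $r\ge0$, we have $F(r)\le F(4d)+2d+r/4$. Consequently \eqref{eq:tail} holds with $r_0=4d$ for every warp.
\end{lemma}

\begin{proof}
Put rank $i$ in bucket $\lfloor x_i/(4d)\rfloor$, and let bucket $b$ contain $k_b$ of the ranks $1,\dots,k$. Fact~\ref{fact:product} gives $N(4d)\ge\prod_bk_b!$. Let $m_b$ be the number of items in buckets $b-\lceil r/(4d)\rceil,\dots,b$. For $j$ in bucket $b$, we have $c_j(r)-j+1\le m_b$. Hence
\[
\frac{N(r)}{N(4d)}\le\prod_b\frac{m_b^{k_b}}{k_b!}\le\exp\Big(\sum_bm_b\Big)\le\exp\Big(\Big(\frac r{4d}+2\Big)d\Big).
\]
For $r>\tau\ge16d$, it follows that $w(r)/w(4d)\le e^{2d+r/4-(r-4d)/2}\le e^{-(r-\tau)/4}$.
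\end{proof}

A \emph{pair} is $(j,i)$ with $j\le k$ and $j<i\le d$. Its \emph{key} is $x_j-x_i$, and its \emph{mass} is $\ln(1+1/(i-j))$. By Fact~\ref{fact:product} and telescoping, $F(r)$ is the total mass of the pairs with key at most $r$. The masses do not depend on the data, and they sum to at most $d\ln d$.

A \emph{sample at rate $R$} contains each pair an independent Poisson number of times, with mean $R$ times its mass. Its part with keys in $(r,r']$ can be generated in expected time
\begin{equation}\label{eq:cost}
O\big(d+R\,(F(r')-F(r))\big).
\end{equation}
To do so, for each $j$ run a rate-$R$ Poisson process on $\big(\ln(c_j(r)-j+1),\ \ln(c_j(r')-j+1)\big]$, and map each point $u$ to the pair $(j,\,j-1+\lceil e^u\rceil)$. Using $(0,\ln(d-j+1)]$ instead gives the whole sample.

Fix a radius $o$ and a rate $R\ge2$. Let $X(r)\doteq|F(r)-F(o)|$, and let $P(r)$ be the number of sampled keys in $(\min(r,o),\max(r,o)]$. The \emph{rate-$R$ estimate} of $F$ is
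\[
\tilde F(r)\doteq
\begin{cases}
F(o)-P(r)\ln(1-1/R),&r\ge o,\\
F(o)-P(r)\ln(1+1/R),&r<o.
\end{cases}
\]
On an interval $\IntSet r{r'}\subseteq\IntSet0\tau$ containing $o$, prefix sums give all its values in time \eqref{eq:cost} plus $O(\tau)$.

\begin{lemma}\label{lem:estimate}
For each $r$, we have $\E\, e^{-\tilde F(r)}=e^{-F(r)}$. Moreover, for each $a\in[1/R,1/2]$, with probability at least $1-2e^{-\Lambda}$,
\[
|\tilde F(r)-F(r)|\le3aX(r)+2\Lambda/(aR).
\]
\end{lemma}

\begin{proof}
Write $X=X(r)$. The count $P=P(r)$ is Poisson with mean $RX$, so $\E(1\mp1/R)^P=e^{\mp X}$. This is the first claim. Both numbers $R\,|\ln(1\mp1/R)|$ are within $1/R\le a$ of $1$. So the error is at most $\frac32|P/R-X|+aX$, and Fact~\ref{fact:poisson} gives the second claim.
\end{proof}

\subsection{Placing a Kink}\label{sec:kink}

The warp is chosen by the following \emph{pilot}.
\begin{enumerate}
\item Sample all pairs at rate $\Lambda^{-2}$. Sort the sampled keys as $z_1\le\dots\le z_M$, and put $z_0=0$.
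\item Choose $t^*\in\IntSet0M$, giving $t$ probability proportional to $e^{\kappa u_t}$, where $u_t=\Lambda^2t-\lambda z_t$.
\item Let $\zeta$ be $z_{t^*}$ plus Laplace noise of scale $1/(2\kappa)$. Set $\varphi(r)=\lambda r+\kappa|r-\zeta|$.
\end{enumerate}
Since $M$ is Poisson with mean at most $d/\Lambda$, the pilot takes $O(d)$ expected time.

\begin{lemma}\label{lem:private}
Running the pilot and then the warped mechanism is $\eps$-DP and $\gamma$-faithful.
\end{lemma}

\begin{proof}
The slopes of $\varphi$ are $1-\gamma$ and $1-2\kappa$, which gives faithfulness. For privacy, condition on the sampled pairs of ranks, whose law does not depend on the data. Adding a person increases each $h_{(i)}$ by $0$ or $1$. So each key changes by at most $\eps/2$, and the same is true of each $z_t$ and $u_t$. Steps 2 and 3 are therefore each $\kappa\eps$-DP. Given $\zeta$, the warped mechanism is $(1-2\kappa)\eps$-DP by Fact~\ref{fact:em}. Basic composition finishes the proof.
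\end{proof}

It remains to sample $\pi$ exactly. The sampler may use the pilot's non-private intermediate values, because its output law will not depend on them. Put
\[
o=\lceil z_{t^*}\rceil,\qquad\hat F(r)=\Lambda^2\,|\{t\ge1:z_t\le r\}|,\qquad\hat X(r)=|\hat F(r)-\hat F(o)|.
\]
Call the pilot \emph{good} if, for all $r\ge0$,
\begin{align}
|\hat X(r)-X(r)|&\le\alpha X(r)+A,\label{eq:p1}\\
\hat F(r)-\hat F(o)&\le\lambda(r-o)+A,\label{eq:p2}\\
\varphi(r)-\varphi(o)&\ge\lambda(r-o)+\kappa|r-o|-A.\label{eq:p3}
\end{align}

\begin{lemma}\label{lem:pilot}
The pilot is good with probability $1-O(d^4e^{-\Lambda})$. If it is good, then $o\le\tau$, and every radius satisfies
\begin{equation}\label{eq:peak}
w(r)\le w(o)\,e^{4A-25\alpha X(r)}.
\end{equation}
\end{lemma}

\begin{proof}
Intervals of keys define $O(d^4)$ distinct sets of pairs. Applying Fact~\ref{fact:poisson} to all of them gives \eqref{eq:p1}, whatever the value of $o$. Except with probability $\E[M+1]\,e^{-\Lambda}$, we have $u_{t^*}\ge\max_tu_t-\Lambda/\kappa$. Also $\hat F(r)-\lambda r\le\max_tu_t$ for every $r\ge0$, and $\hat F(o)-\lambda o\ge u_{t^*}-1$. This gives \eqref{eq:p2}. Except with probability $e^{-\Lambda}$, we have $2\kappa|o-\zeta|\le\Lambda+1\le A$. The triangle inequality then gives \eqref{eq:p3}.

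Now assume the pilot is good. If $o>4d$, then \eqref{eq:p1} and \eqref{eq:p2} at $r=4d$, together with Lemma~\ref{lem:growth}, give
\[
\lambda(o-4d)-A\le\hat X(4d)\le(1+\alpha)(2d+o/4)+A.
\]
Since $5/8\le\lambda\le1$ and $\alpha\le1/800$, we get $o\le17d+6A\le\tau$.

Write $X=X(r)$ and $\delta=|r-o|$. By \eqref{eq:p1} and \eqref{eq:p2},
\begin{equation}\label{eq:cone}
F(r)-F(o)\le\lambda(r-o)+\alpha X+2A.
\end{equation}
With \eqref{eq:p3}, this yields $\ln(w(o)/w(r))\ge\kappa\delta-\alpha X-3A$. That proves \eqref{eq:peak} whenever $\delta\ge X/2-2A$. By \eqref{eq:cone}, this case includes all $r\ge o$. In the remaining case $r<o$ and $\delta<X/2$, so $\ln(w(o)/w(r))\ge X-\delta\ge X/2$.
\end{proof}

If $o>\tau$, the sampler replaces $o$ by $\tau$.

\subsection{Auditing an Envelope}\label{sec:audit}

An envelope built from random estimates can fail to dominate $w$, and ignoring even a rare failure could break pure privacy. We correct for such failures exactly.

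Fix any $U:\IntSet0\tau\to\mathbb R$ and let $\hat w=e^{U-\varphi}$. Suppose we can draw independent copies of a random function $\tilde F$ with $\E\, e^{-\tilde F(r)}\le e^{-F(r)}$ for all $r\in\IntSet0\tau$. An \emph{audit} draws one copy, and \emph{passes} if $\tilde F\le U-1$ everywhere.

\begin{lemma}\label{lem:audit}
There is a procedure that samples $\pi$ exactly for every $U$. It begins with one audit. If that audit passes, $\hat w\ge w$, and $\sum\hat w=O(\sum w)$, then it finishes in $O(\tau)$ further expected time. In every case it finishes with $O(1)$ further audits and $O(\tau^2)$ further time, in expectation.
\end{lemma}

\begin{proof}
Let $w_-=\min(w,\hat w)$, $w_+=w-w_-$, and $\theta=\sum w_-/\sum w\in(0,1]$. It suffices to draw proportionally to $w_+$ with probability $1-\theta$, and proportionally to $w_-$ otherwise. Let $p$ be the unknown probability that an audit passes.

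If the first audit passes, draw from $w_-$ by rejection from $\hat w$, using one exact count per proposal. After $\tau$ rejections, tabulate $w$ and draw from $w_-$ directly.

If the first audit fails, tabulate $w$ and compute $\theta$, in $O(\tau d)$ time. If $\theta=1$, draw from $w_-=w$. Otherwise let $r$ minimize $\hat w/w$. This minimum is below $1$, so it is at most $\theta$. Markov's inequality gives
\[
p\le\Pr\big[e^{-\tilde F(r)}\ge e^{1-U(r)}\big]\le e^{U(r)-F(r)-1}\le\theta/2.
\]
By Fact~\ref{fact:factory}, we can flip a coin of bias $p/\theta$ using at most $19/\theta$ fresh audits in expectation. Now run the following loop. With probability $1-\theta$, return a draw from $w_+$. Otherwise flip the $p/\theta$ coin: on tails return a draw from $w_-$, and on heads repeat.

Each iteration repeats with probability $p\le1/2$, and uses at most $19$ audits in expectation. The overall probability of drawing from $w_+$ is $(1-p)\cdot\frac{1-\theta}{1-p}=1-\theta$, as required.
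\end{proof}

\subsection{The Envelope}\label{sec:envelope}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Run the pilot. In $\IntSet0\tau$, the sets $I_1=\{\hat X\le B\}$ and $I_2=\{\hat X\le4\tau\}$ are nested intervals containing $o$. We define the audit's estimate $\tilde F$ and the function $U$ on three zones.
\begin{itemize}
\item \emph{Inner zone $I_1$.} Here $\tilde F$ is the rate-$48\Lambda B$ estimate. We set $U=\tilde F'+3$, where $\tilde F'$ is an independent copy drawn beforehand.
\item \emph{Middle zone $I_2\setminus I_1$.} Here $\tilde F$ is the rate-$1/\alpha$ estimate, computed on $I_2$. We set $U(r)=F(o)+\hat F(r)-\hat F(o)+8\alpha\hat X(r)$.
\item \emph{Outer zone.} It consists of at most two intervals. On one with right endpoint $b$, we set $\tilde F=F(b)$ and $U=F(b)+1$.
\end{itemize}
By Lemma~\ref{lem:estimate} and the monotonicity of $F$, Lemma~\ref{lem:audit} applies for every outcome of the pilot and of $\tilde F'$. So we draw from $\pi$ exactly. Lemmas~\ref{lem:reduce}, \ref{lem:growth} and~\ref{lem:private} then give privacy and faithfulness. It remains to bound the time for one draw.

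\emph{Cost of the estimates.} Assume the pilot is good. By \eqref{eq:p1}, $X\le2B$ on $I_1$ and $X\le8\tau$ on $I_2$. By \eqref{eq:cost}, building $U$ and running one audit take expected time
\[
O(\tau/\alpha+\Lambda B^2)=O\big(d/\gamma+\gamma^{-4}\ln^7(d/\gamma)\big).
\]

\emph{Quality of the envelope.} Outside $I_1$ we have $A\le\alpha\hat X$, so \eqref{eq:p1} gives $|X-\hat X|\le3\alpha\hat X$. Apply Lemma~\ref{lem:estimate} to $\tilde F'$ and to the first audit, with $a=1/(12B)$ on the inner zone and $a=\alpha$ on the middle zone. Except with probability $O(\tau e^{-\Lambda})$, the following all hold.

On the inner zone, both estimates are within $1$ of $F$. Hence $\tilde F\le U-1$ and $w\le\hat w\le e^4w$.

On the middle zone, $F+5\alpha\hat X\le U\le F+11\alpha\hat X$. As $2\Lambda+1\le A\le\alpha\hat X$,
\[
\tilde F\le F+3\alpha X+2\Lambda\le F+5\alpha\hat X-1\le U-1.
\]
Moreover, by \eqref{eq:peak},
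\[
\hat w/w(o)\le e^{11\alpha\hat X+4A-25\alpha X}\le e^{-9\alpha\hat X}\le e^{-9A}\le1/(\tau+1).
\]

The outer zone lies to the left of $o$, because \eqref{eq:p2} gives $\hat X\le\tau+A\le4\tau$ on $\IntSet o\tau$. If it is nonempty, its right endpoint has $X(b)\ge3\tau$. So on this zone $\tilde F=U-1$ and
\[
w\le\hat w\le w(o)\,e^{1-3\tau+\tau}\le w(o)/(\tau+1).
\]

Thus the first audit passes, $\hat w\ge w$, and $\sum\hat w\le(e^4+1)\sum w$. By Lemma~\ref{lem:audit}, the draw finishes in $O(\tau)$ further expected time.

\emph{Rare events.} The pilot is bad, or one of the bounds above fails, with probability $O((d^4+\tau)e^{-\Lambda})$. For any pilot, an estimate costs $O(\tau+\Lambda Bd\ln d)$ in expectation. By Lemma~\ref{lem:audit}, the cost not yet counted is at most $e^{-\Lambda}$ times a fixed polynomial in $d$, $1/\gamma$ and $\Lambda$. This is $O(1)$ when $C$ is large enough.

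Finally, use a fresh $\tilde F'$ for each draw. Given the pilot, the trials of Lemma~\ref{lem:reduce} are then independent and identically distributed. By Wald's identity, their expected total cost is at most $35$ times that of one trial. The space used is at most the time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The first bound shows that the slack $\gamma$ is necessary in Theorem~\ref{thm:general}.

\begin{theorem}\label{thm:lower}
Let $\cY$ be finite, with $T=\ln|\cY|$ sufficiently large. Let $0\le\gamma\le2^{-11}$ and
\[
M=\Big\lfloor\min\Big\{\frac1{36\gamma},\ \frac T{150\ln T}\Big\}\Big\rfloor,
\]
where $1/0=\infty$. Consider an algorithm that accesses $L$ only through \Count, \Sample{} and evaluations of $L$. Suppose that, for every $L$ with minimum $0$, its output is within total variation distance $1/10$ of a distribution satisfying \eqref{eq:sandwich}. Then for some such $L$ it makes $\Omega(M\ln T/\ln M)$ calls in expectation.
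\end{theorem}

The bound is $\Omega(\ln T)$ for constant $\gamma$ and $\Omega(T/\ln T)$ for $\gamma=0$. For every $\gamma$ in this range, it is within a factor $O(\ln^2T)$ of the upper bound $O(\min\{T,\gamma^{-1}\ln^2T\})$. For constant $\gamma$ we leave open the exact order between $\ln T$ and $\ln^2T$.

The second bound explains why it is worth matching \joint{} so closely: its accuracy cannot be had on all inputs for a noticeably smaller budget.

\begin{theorem}\label{thm:pareto}
Let $k=d$ be even and $\eps\le1$. Suppose an $\eps'$-DP mechanism has loss $0$ with probability at least $1/2$ on every histogram on which \joint{} with parameter $\eps$ has loss $0$ with probability at least $0.99$. Then $\eps'\ge(1-O(k^{-1/2}))\,\eps$.
\end{theorem}

Both proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\paragraph{Comparison with \joint{} and \textsc{FastJoint}.}
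\citet{GJMR22} sample \joint{} exactly in $O(dk\log k+d\log d)$ time. \textsc{FastJoint} \citep{WZ24} runs in $O(d+\eps^{-1}k^2\ln d)$ time. It also modifies the loss, by making it constant beyond a threshold, whereas a warp changes the slope slightly everywhere. The two guarantees are incomparable. Truncation is close to \joint{} in total variation but distorts the odds of unlikely outputs. A warp nearly preserves all log-odds but may be far in total variation. By Theorem~\ref{thm:lower}, only the second notion permits polylogarithmically many queries in $T$ for a general loss. The peeling mechanism has a fast implementation \citep{DR19}, but it divides its budget among the $k$ positions and has a different output law.

\paragraph{Implementing the Exponential Mechanism.}
Writing a density as a mixture of uniform laws on its level sets is the basis of slice sampling \citep{Neal03}, and \citet{KSS20} use it for Tukey depth. Lemma~\ref{lem:reduce} is a version of this idea. Lazy noise generation gives square-root savings when the candidates are stored in an index \citep{WOW23,HCL26}. That is a different access model, suited to much smaller output spaces.

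\paragraph{Perturbation and Search.}
Lemma~\ref{lem:isolate} is in the spirit of the isolation lemma \citep{MVV87}. Sharpening a maximum by adding a cone, or a series of small bumps, is the idea behind the variational principles of \citet{Ekeland74} and \citet{DGZ93}. Our bumps must be chosen without seeing the function, and our cone must be placed privately. Section~\ref{sec:prune} is Lipschitz branch and bound \citep{Shubert72}, analyzed through the size of near-optimal sets as in \citet{Munos11}. The nested construction for Theorem~\ref{thm:lower} follows a pattern from continuum-armed bandits \citep{Kleinberg04}, and Theorem~\ref{thm:pareto} is a packing argument \citep{HT10}.

\paragraph{Exact Sampling.}
Unbiased Poisson estimators of exponentials are standard in exact simulation \citep{BPRF06}. \citet{SRS21} use Bernoulli factories to obtain exact privacy from Markov chain samplers. As with other rejection samplers, our running time depends on the data. \citet{AR23} study that side channel.

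\begin{thebibliography}{99}\small
\bibitem[Awan and Rao(2023)]{AR23} J. Awan and V. Rao. Privacy-aware rejection sampling. \emph{JMLR}, 2023.
\bibitem[Beskos et al.(2006)]{BPRF06} A. Beskos, O. Papaspiliopoulos, G. Roberts and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{JRSS B}, 2006.
\bibitem[Deville et al.(1993)]{DGZ93} R. Deville, G. Godefroy and V. Zizler. A smooth variational principle with applications to Hamilton--Jacobi equations in infinite dimensions. \emph{J. Funct. Anal.}, 1993.
\bibitem[Durfee and Rogers(2019)]{DR19} D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. \emph{NeurIPS}, 2019.
\bibitem[Dwork et al.(2006)]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
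\bibitem[Dwork and Roth(2014)]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem[Ekeland(1974)]{Ekeland74} I. Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 1974.
\bibitem[Gillenwater et al.(2022)]{GJMR22} J. Gillenwater, M. Joseph, A. Mu\~noz Medina and M. Ribero. A joint exponential mechanism for differentially private top-$k$. \emph{ICML}, 2022.
\bibitem[Hardt and Talwar(2010)]{HT10} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem[Haris et al.(2026)]{HCL26} T. Haris, S. Choi and M. Laksanawisit. Fast-MWEM: Private data release in sublinear time. arXiv:2602.03732, 2026.
\bibitem[Huber(2016)]{Huber16} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.}, 2016. arXiv:1308.1562.
\bibitem[Kaplan et al.(2020)]{KSS20} H. Kaplan, M. Sharir and U. Stemmer. How to find a point in the convex hull privately. \emph{SoCG}, 2020.
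\bibitem[Kleinberg(2004)]{Kleinberg04} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. \emph{NIPS}, 2004.
\bibitem[McSherry and Talwar(2007)]{MT07} F. McSherry and K. Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Mulmuley et al.(1987)]{MVV87} K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem[Munos(2011)]{Munos11} R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. \emph{NIPS}, 2011.
\bibitem[Neal(2003)]{Neal03} R. Neal. Slice sampling. \emph{Ann. Statist.}, 2003.
\bibitem[Seeman et al.(2021)]{SRS21} J. Seeman, M. Reimherr and A. Slavkovi\'c. Exact privacy guarantees for Markov chain implementations of the exponential mechanism with artificial atoms. \emph{NeurIPS}, 2021.
\bibitem[Shubert(1972)]{Shubert72} B. Shubert. A sequential method seeking the global maximum of a function. \emph{SIAM J. Numer. Anal.}, 1972.
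\bibitem[Wu et al.(2023)]{WOW23} H. Wu, O. Ohrimenko and A. Wirth. Tight data access bounds for private top-$k$ selection. \emph{ICML}, 2023.
\bibitem[Wu and Zhang(2024)]{WZ24} H. Wu and H. Zhang. Faster differentially private top-$k$ selection: A joint exponential mechanism with pruning. \emph{NeurIPS}, 2024. arXiv:2411.09552.
\end{thebibliography}

\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $M\ge32$. Let $\ell=\lceil40\ln M\rceil$, and let $m$ be the largest integer with $(3M)^m\ell\le T$. Since $3M\ell\le T$, we have $m\ge1$ and $m=\Omega(\ln T/\ln M)$. Put $\ell_t=(3M)^{m-t}\ell$.

\emph{The instance.} Let $J_0=I_0=[0,\ell_0)$. For $t=1,\dots,m$, cut $I_{t-1}$ into $M$ half-open intervals of length $3\ell_t$. Let $J_t$ be a uniformly random one of them, and let $I_t$ be its middle third. Let $g_t$ vanish outside $J_t$, equal $\ell_t/2$ on $I_t$, and be linear on the other two thirds. On $[0,\ell_0]$, put
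\[
G_t(r)=r+\sum_{u\le t}g_u(r),\qquad G=G_m.
\]
These functions are continuous, with slopes in $[1/2,3/2]$. Number the outputs $1,\dots,|\cY|$. Set $L(y)=G^{-1}(\ln y)$ for $y<e^{\ell_0}$, and $L(y)=10T$ otherwise.

\emph{The loss must fall in $J_m$.} Fix $z\in I_m$ and $\lambda\in[1-\gamma,1]$. The normalizing constant of $\mathcal M_\lambda$ is at least $N(z)e^{-\lambda z}\ge\frac12e^{G(z)-\lambda z}$. For an integer $j\in J_{t-1}\setminus J_t$, we have $|j-z|\le9M\ell_t$. Every $g_u$ is maximal at $z$, and $g_t(j)=0$. Hence
\[
(G(j)-\lambda j)-(G(z)-\lambda z)\le-\ell_t/2+9\gamma M\ell_t\le-\ell_t/4.
\]
At most $e^{G(j)+3/2}$ outputs have loss in $[j,j+1)$, so their total probability is at most $9e^{-\ell_t/4}$. The loss of $\mathcal M_\lambda$ therefore lies outside $J_m$ with probability at most
\[
e^{-4T}+\sum_{t=1}^m81M\ell_t\,e^{-\ell_t/4}\le0.05,
\]
where the first term covers the outputs of loss $10T$. Apply \eqref{eq:sandwich} at both ends of $J_m$. The algorithm's output has loss in $J_m$ with probability at least $1-2(0.05)-0.1=0.8$.

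\emph{Finding $J_m$ is expensive.} Suppose the algorithm makes $q$ calls, where $q$ is random. Simulate each \Sample{} by one \Count{} and one evaluation of $L$, and append an evaluation of the output's loss. This gives at most $2q+1$ queries.

We answer them while revealing $J_1,J_2,\dots$ in order. Suppose $J_t$ is the first interval still hidden. A query $\Count(r)$ \emph{probes} the point $r$, and a query $L(y)$ with $y<e^{\ell_0}$ probes $G_{t-1}^{-1}(\ln y)$. Other evaluations reveal nothing. Outside $J_t$ we have $G=G_{t-1}$, so a probe that misses $J_t$ has an answer determined by $G_{t-1}$. If a probe hits $J_t$, we reveal $J_t$ and process the same query again. There are at most $2q+1+m$ probes. If the output has loss in $J_m$, then all $m$ intervals are revealed.

Each probe tests at most one of the $M$ equally likely positions of $J_t$. So $J_t$ is revealed within its first $M/4$ probes with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens for fewer than $m/2$ values of $t$. Thus, with probability at least $0.3$, we have $2q+1+m\ge Mm/8$. As $M\ge32$, this gives $q\ge Mm/32$. Hence $\E\, q=\Omega(Mm)$ for the random instance, and so for some fixed instance.
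\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}]
Let $m=k/2$, $\eta=(\ln2)/\eps$, $b=2\sqrt m+2\log_2(200m)$ and $R=\lceil(m+b)\eta\rceil+1$. The base histogram $h_0$ has $m$ groups of two items. Group $i$ has scores $Si+\lfloor i\eta\rfloor$ and $Si$, where $S$ is a sufficiently large integer. For $\sigma\in\{\pm1\}^m$, form $h_\sigma$ by adding $R$ people. In each group $i$ they vote for the first item if $\sigma_i=1$, and for the second otherwise. Their choice then leads its partner by at least $(b+v_i)\eta>0$, where $v_i=m+\sigma_ii$. So each $h_\sigma$ has a unique sequence of loss $0$, and these sequences are distinct.

Call $\sigma$ \emph{balanced} if all its suffix sums have absolute value at most $2\sqrt m$. By Kolmogorov's inequality, at least $\frac34\cdot2^m$ vectors are balanced. For balanced $\sigma$ and $v\in\IntSet0{2m}$, we claim
\[
|\{i:v_i\le v\}|\le(v+1)/2+\sqrt m.
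\]
For $v<m$, the set consists of the minus signs among the last $v+1$ coordinates. For $v\ge m$, it consists of the first $v-m$ coordinates and the minus signs among the last $2m-v$. The claim follows in both cases. Hence the $t$-th smallest value $v_{(t)}$ satisfies $t-1-v_{(t)}/2\le\sqrt m$.

Give each sequence its \joint{} weight $e^{-L}$, so that the correct sequence has weight $1$. Consider the incorrect sequences that only swap items within groups. Order the groups by $v_i$. There are $2^{t-1}$ such sequences whose last swapped group is the $t$-th, and each has weight at most $2^{-(b+v_{(t)})/2}$. Their total weight is at most $m2^{\sqrt m-b/2}=1/200$. Every other incorrect sequence fills some position from a lower group. For large $S$, these also have total weight at most $1/200$. So \joint{} has loss $0$ with probability at least $0.99$ on every balanced $h_\sigma$.

By group privacy, the given mechanism run on $h_0$ returns the correct sequence of each balanced $h_\sigma$ with probability at least $e^{-\eps'R}/2$. These events are disjoint, so $\eps'R\ge(m-2)\ln2$. Since $\eps\le1$, we have $R\le(m+b+3)\eta$. Therefore
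\[
\eps'\ge\frac{m-2}{m+b+3}\,\eps=\big(1-O(k^{-1/2})\big)\,\eps.\qedhere
\]
\end{proof}

\end{document}
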